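\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tR}{\widetilde R}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\Aggregate}{\mathsf{Aggregate}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Halve}{\mathsf{Halve}}
\newcommand{\Balance}{\mathsf{Balance}}
\newcommand{\Base}{\mathsf{Base}}
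\newcommand{\Compress}{\mathsf{Compress}}

\title{Quantum Hypergraph Sparsification in Time $\tO(\sqrt{mnr}/\eps)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral sparsifier of a hypergraph is a small reweighted set of hyperedges that has nearly the same energy on every vector. For a weighted hypergraph with $n$ vertices, $m$ hyperedges and rank $r$, Liu, Gao, Ji and Ying (2025) construct an $\eps$-spectral sparsifier of size $O(n\log n\log r/\eps^2)$ in quantum time $\tO(r\sqrt{mnr}+r\sqrt{mn}/\eps)$, and they conjecture that the second term is necessary. We obtain the same size, with the same oracle and cost model, in time $\tO(\sqrt{mnr}/\eps)$. This saves a factor $\sqrt r+\eps r$ and refutes the conjecture. The algorithm only needs to query one vertex of a hyperedge at a time. For such queries we prove a matching lower bound, which holds already for cut sparsifiers of unweighted uniform hypergraphs. A variant of the algorithm makes $\tO(\sqrt{mn}/\eps)$ queries to whole hyperedges, which is also optimal. Faster approximations of hypergraph mincuts and $s$-$t$ mincuts follow.
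\end{abstract}

\section{Introduction}

Many graph algorithms begin by replacing their input with a sparse graph that has almost the same Laplacian. Such a graph can be found in nearly linear time by sampling edges according to their effective resistances \citep{SS11}. Hypergraphs call for the same preprocessing. They describe relations among groups of objects, and their energy is the objective in several methods for clustering and semi-supervised learning. They can also be very large, since each of the $m$ hyperedges may list up to $r$ of the $n$ vertices.

A quantum computer can sparsify a graph without reading all of it. \citet{AdW22} showed that $\tO(\sqrt{mn}/\eps)$ time\footnote{The notation $\tO$ hides factors polylogarithmic in $m,n,r,1/\eps$. High probability means probability $1-O(1/n)$.} suffices and is optimal. \citet{LGJY25} extended the speedup to hypergraphs, with running time $\tO(r\sqrt{mnr}+r\sqrt{mn}/\eps)$. Compared with the classical bound $\tO(mr)$, this gains a square root in $m$ but gains nothing in $r$. They conjectured that their bound is tight for $\eps\le1/\sqrt r$ and asked for a lower bound of $\Omega(r\sqrt{mn}/\eps)$. This leaves the following question.
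\begin{quote}
\emph{How does the quantum complexity of hypergraph sparsification depend on the rank?}
\end{quote}
We show that a factor $\sqrt r$ suffices, and that it is necessary when hyperedges are read one vertex at a time.

\paragraph{Hypergraph Sparsification}
Spectral sparsifiers of hypergraphs were introduced by \citet{SY19}. Their size was reduced by \citet{BST19} and made nearly linear by \citet{KKTY21}. \citet{JLS23} and \citet{Lee23} independently reached $O(n\log n\log r/\eps^2)$ hyperedges, the former in time $\tO(mr)$. A recent preprint of \citet{LZ26} announces an analysis of the same sampling scheme without the factor $\log r$. It does not change any of the running times, and we do not rely on it (see Remark~\ref{rem:size}). Table~\ref{tab:summary} compares the algorithms.

\begin{table}[ht]
\centering
\caption{Algorithms for spectral hypergraph sparsification}\label{tab:summary}
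\smallskip
\begin{tabular}{llll}
\toprule
Reference & Type & Sparsifier size & Time\\
\midrule
\citet{SY19} & Classical & $O(n^3\log n/\eps^2)$ & $\tO(mnr+n^3/\eps^2)$\\
\citet{JLS23} & Classical & $O(n\log n\log r/\eps^2)$ & $\tO(mr)$\\
\citet{LGJY25} & Quantum & $O(n\log n\log r/\eps^2)$ & $\tO(r\sqrt{mnr}+r\sqrt{mn}/\eps)$\\
This work & Quantum & $O(n\log n\log r/\eps^2)$ & $\tO(\sqrt{mnr}/\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Main Results}
We consider two kinds of queries. A \emph{hyperedge query}, the kind used by \citet{LGJY25}, returns the whole vertex list of a hyperedge. An \emph{entry query} returns one element of that list. Our algorithm works with either.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
An $\eps$-spectral sparsifier with $O(n\log n\log r/\eps^2)$ hyperedges can be computed, with high probability, in quantum time $\tO(\sqrt{mnr}/\eps)$. Alternatively, it can be computed with $\tO(\sqrt{mn}/\eps)$ hyperedge queries in time $\tO(r\sqrt{mn}/\eps)$.
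\end{theorem}

At constant accuracy the first bound improves on the previous one by a factor $r$. It is at most $\tO(m\sqrt r)$ throughout the range $m\ge n/\eps^2$ in which sparsification is useful, whereas the previous bound beats $mr$ only if $m>nr$. Both query bounds are optimal up to polylogarithmic factors.

\begin{theorem}[Special case of Theorem~\ref{thm:lower}]
Let $4\le r\le n/2$, $m\ge n/\eps^2$ and $n^{-1/2}\le\eps\le\eps_0$, where $\eps_0>0$ is an absolute constant. A quantum algorithm that finds an $\eps$-cut sparsifier with at most $m/10$ hyperedges needs $\Omega(\sqrt{mnr}/\eps)$ entry queries, or $\Omega(\sqrt{mn}/\eps)$ hyperedge queries.
\end{theorem}

The conjectured time bound $\Omega(r\sqrt{mn}/\eps)$ is therefore false in the model in which it was posed. It becomes true, and tight, if only hyperedge queries are allowed and each is charged $r$ units of time.

\paragraph{Techniques}
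The importance of a hyperedge is its weight times its resistance diameter in a suitable auxiliary graph. \citet{LGJY25} evaluate such quantities in superposition and pay $r$ for each evaluation. We never do so. We regard the input as an $m\times r$ array and run Grover search on one column at a time, with tests that inspect only two vertices of a hyperedge. If the searches return $K$ items in total, they cost $\tO(\sqrt{mr(K+r)})$ by Cauchy--Schwarz. We call this a \emph{sweep}. Importance sampling is a sweep, because a maximum exceeds a random threshold exactly when one of its terms does.

The main difficulty is to construct the auxiliary graph. The iteration of \citet{JLS23}, which goes back to \citet{CCLY19}, normalizes weights inside each of the $m$ hyperedges, and sweeps can afford only $\tO(n)$ normalizations. We therefore run the iteration on small samples and show that its output remains good for the hyperedges it has not seen. This takes two steps. A Gaussian test vector transfers the guarantee from a sparsifier to the hypergraph it approximates. A union bound over all sparse graphs transfers it from a random half of the hyperedges to all of them. Together they let us apply the repeated halving scheme of \citet{CLMMPS15}, which \citet{AG23} made quantum for matrices.

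Several other ingredients are borrowed. Random test vectors measure importance in \citet{JLLS23}, and the union bound is an Occam argument \citep{BEHW87}. We replace cliques by stars as in \citet{KKTY21}, estimate sums by exponential minima as in \citet{Coh97}, and search for one item of each type as in \citet{DHHM06}.

For the lower bound we follow the plan of \citet{AdW22} and hide an unsparsifiable instance inside a larger one. Each hidden hyperedge now differs from the background in only a constant number of its $r$ positions. The analysis is a direct adversary argument in the style of \citet{BBBV97} and \citet{Amb02}.

\paragraph{Related Works}
Quantum sparsification algorithms are also known for tall matrices \citep{AG23}, generalized linear models \citep{LJ25} and triangle cuts \citep{JP26}. The last of these papers records the $\Omega(r\sqrt{mn}/\eps)$ conjecture. We know of no earlier improvement to the running time of \citet{LGJY25}.

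\section{Preliminaries}

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$. The input is a hypergraph $H=(V,E,w)$ with $|V|=n$, $|E|=m$, $w\in\R^E_{\ge0}$ and $2\le|e|\le r\le n$ for all $e\in E$. A hyperedge $e$ is stored as a list $v(e,1),\dots,v(e,|e|)$ in an arbitrary fixed order. For $2\le j\le|e|$, the \emph{star edge} $(e,j)$ joins $v(e,1)$ to $v(e,j)$. We say that $e$ \emph{owns} it and that it lies in \emph{column} $j$. Graphs may have parallel edges. Edges and hyperedges of weight zero are treated as absent.

\subsection{Laplacian and Graph Sparsification}
The Laplacian of a graph $G$ with weights $c$ is given by $x^\top L_Gx=\sum_{f=\{u,v\}}c_f(x_u-x_v)^2$. If $u,v$ lie in one component of $G$, their effective resistance is
\[
R_{uv}(G)=(\mathbf 1_u-\mathbf 1_v)^\top L_G^+(\mathbf 1_u-\mathbf 1_v).
\]
Otherwise $R_{uv}(G)=\infty$. We write $R_{e,j}(G)$ for the resistance between the ends of the star edge $(e,j)$.

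\begin{theorem}[\citealp{SS11}]\label{thm:SS}
Given an explicit graph $G$ with $M$ edges and $\delta\in(0,1/2)$, each of the following can be computed classically in time $(M+n)\operatorname{polylog}((M+n)/\delta)$, with failure probability at most $\delta$:\footnote{We use the theorem in the form adopted by \citet[Theorem B.2]{LGJY25}. The original statement has a further factor logarithmic in the ratio of the edge weights. Here that factor would multiply only additive $\tO(n)$ terms.}
\begin{enumerate}
\item[(a)] a table from which a value $\tR_{uv}\in[R_{uv}(G),2R_{uv}(G)]$ can be obtained for any $u,v$ in time $\operatorname{polylog}(n/\delta)$;
\item[(b)] a graph $G'$ with $O(n\log(n/\delta))$ edges and $\frac12L_G\preceq L_{G'}\preceq\frac32L_G$.
\end{enumerate}
\end{theorem}
The table includes component labels, so infinite resistances are recognized.

\subsection{Hypergraph Sparsification}
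\begin{definition}[Energy and Sparsifiers]
The energy of $x\in\R^V$ is $Q_H(x)=\sum_ew_eQ_e(x)$, where $Q_e(x)=\max_{u,v\in e}(x_u-x_v)^2$. A reweighting $\widetilde H=(V,E,\widetilde w)$ is an \emph{$\eps$-spectral sparsifier} of $H$ if $|Q_{\widetilde H}(x)-Q_H(x)|\le\eps Q_H(x)$ for all $x\in\R^V$. It is an \emph{$\eps$-cut sparsifier} if this holds for all $x\in\{0,1\}^V$. Its size is the number of its nonzero weights.
\end{definition}

\begin{definition}[Minorant]
A graph $G$ on $V$ is a \emph{minorant} of $H$ if $x^\top L_Gx\le Q_H(x)$ for all $x$. For a hyperedge $e$ we put $R_e(G)=\max_{u,v\in e}R_{uv}(G)$.
\end{definition}

The next theorem is the sampling theorem of \citet{Lee23} and \citet{JLS23}, stated for an arbitrary minorant. Appendix~\ref{app:sampling} derives this form from Lee's chaining inequality.

\begin{theorem}[Importance Sampling]\label{thm:sampling}
Let $G$ be a minorant of $H$, let $\eps,\beta\in(0,1)$, and put
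\[
\rho=\rho(\eps,\beta)=C\eps^{-2}\bigl(\log n\log r+\log(1/\beta)\bigr)
\]
for a sufficiently large absolute constant $C$. Keep each hyperedge $e$ independently with probability $p_e\ge\min\{1,\rho w_eR_e(G)\}$, and give it weight $w_e/p_e$ if it is kept. The result is an $\eps$-spectral sparsifier of $H$ with probability at least $1-\beta$.
\end{theorem}

\subsection{Quantum Computing and Speedup}
We work in the model of \citet{AdW22} and \citet{LGJY25}. A classical computer controls a quantum device, and its memory can be written classically and read in superposition (QRAM). Every elementary gate, memory operation, and call to an oracle or its inverse takes unit time. Numbers are floating-point words of $b=\tO(1)$ bits, including a symbol for $\infty$. As in those papers, rounding errors in arithmetic are disregarded.

Two oracles return $|e|$ and $w_e$. The vertices are available through one of
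\begin{align*}
\cO^{\rm vtx}_H&:\ket e\ket0^{\otimes r}\mapsto\ket e\ket{v(e,1)}\cdots\ket{v(e,r)}&&\text{(hyperedge query)},\\
\cO^{\rm ent}_H&:\ket e\ket j\ket0\mapsto\ket e\ket j\ket{v(e,j)}&&\text{(entry query)},
\end{align*}
where $v(e,j)=0$ for $j>|e|$. In the lower bound, the oracles add their answer bitwise to an arbitrary target. A sparsifier is output as a list of hyperedge names with new weights, as in \citet[Algorithm 2]{LGJY25}.

We need two quantum tools.

\begin{theorem}[Repeated Grover Search; \citealp{BBHT98}; {\citealp[Claim 2]{AdW22}}]\label{thm:grover}
If a predicate marks an unknown number $k$ of the elements of $[m]$, they can all be listed with probability at least $1-\delta$ using $\sqrt{m(k+1)}\operatorname{polylog}(m/\delta)$ evaluations of the predicate and other operations.
\end{theorem}

\begin{theorem}[Removing a Random String; {\citealp[Claim 1]{AdW22}}]\label{thm:string}
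A quantum algorithm that runs in time $t$ with query access to a uniformly random string can be simulated without the string, with the same output distribution, in time $\tO(t)$.
\end{theorem}

The simulation replaces the string by a hash function and leaves the queries to the input unchanged. We may therefore assume access to a random string of length $\tO(mr)$. Every subroutine call draws its random choices from a fresh segment.

\section{Quantum Algorithm for Leverage Score Overestimates}\label{sec:over}

In this section $m\ge n$ and $\delta=m^{-2}$. By Theorem~\ref{thm:sampling}, the numbers $w_eR_e(G)$ serve as leverage score overestimates whenever $G$ is a minorant. We look for a sparse minorant that makes their sum small.

\begin{definition}[Certificate]
A \emph{$\nu$-certificate} for $H$ is a minorant $G$ of $H$ such that $\sum_ew_eR_e(G)\le\nu$.
\end{definition}

The algorithm handles several reweightings of the input that are too large to write down.

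\begin{definition}[Local Functions and Views]
The \emph{record} of a star edge $(e,j)$ is $(e,j,w_e,v(e,1),v(e,j))$. A function on star edges is \emph{local} if it can be computed in time $\tO(1)$ from the record, the memory and the random string. A \emph{view} is a hypergraph on $V$ of one of two kinds.
\begin{itemize}
\item The items of a \emph{hyperedge view} are the hyperedges of $H$. Their weights can be computed in time $\tO(1)$ from $e$, $w_e$, the memory and the random string.
\item The items of an \emph{edge view} are the star edges of $H$. Their weights form a local function.
\end{itemize}
A view is \emph{listed} if its items of positive weight are stored in memory with their weights and, for an edge view, their endpoints.
\end{definition}

The vertex lists of a listed hyperedge view are not stored. Reading them could exceed our time bound when $m<nr/\eps^2$.

We use four subroutines, which are specified and analyzed in Appendix~\ref{app:over}.
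\begin{itemize}
\item $\Sweep$ lists the star edges that satisfy a local predicate, or the hyperedges that own one (Proposition~\ref{prop:sweep}). No other subroutine accesses the input directly.
\item $\Aggregate$ computes the maximum and the approximate sum of a local function over each hyperedge in a given list (Proposition~\ref{prop:agg}).
\item $\Sample(H',G,\eps,\beta)$ carries out Theorem~\ref{thm:sampling} on a view $H'$ and returns a listed view (Proposition~\ref{prop:sample}).
\item $\Compress(G)$ applies Theorem~\ref{thm:SS}(b), multiplies the weights by $2/3$, and rounds them down to powers of two.
\end{itemize}

Algorithm~\ref{alg:halve} reduces an arbitrary view to listed views with $\tO(n)$ items. For these it calls a routine $\Base$ that returns a certificate. A listed edge view is an explicit graph and is its own $n$-certificate, so for edge views $\Base$ is the identity map $\mathsf{Id}$.

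\begin{algorithm}[ht]
\caption{$\Halve(H',\Base)$}\label{alg:halve}
\begin{algorithmic}[1]
\REQUIRE A view $H'$ and a routine $\Base$ for listed views of the same kind.
\ENSURE A listed $\frac12$-spectral sparsifier of $H'$ and an $O(n\log r)$-certificate for $H'$.
\STATE $J\gets\lceil\log_2(mr/\delta)\rceil$. Assign $J$ bits of the random string to each item.
\STATE Let $H_i$ denote $H'$ restricted to the items whose first $i$ bits are $1$, with unchanged weights.
\STATE $G_J\gets$ the empty graph.
\FOR{$i=J-1$ down to $0$}
\STATE $\widetilde H_i\gets\Sample(H_i,G_{i+1},\frac12,\delta)$.
\STATE $G_i\gets\Compress\bigl(\frac12\Base(\widetilde H_i)\bigr)$.
\ENDFOR
\RETURN $\widetilde H_0$ and $G_0$.
\end{algorithmic}
\end{algorithm}

For hyperedge views, $\Base$ is Algorithm~\ref{alg:balance}. This is the iteration of \citet{JLS23}, unrolled so that each round stores one number per listed hyperedge and one resistance table. The functions $a^{(t)}$ and $c^{(t)}$ are then local, and they are evaluated only on demand.

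\begin{algorithm}[ht]
\caption{$\Balance(H')$}\label{alg:balance}
\begin{algorithmic}[1]
\REQUIRE A listed hyperedge view $H'$ with weights $w'$ and support $E'$.
\ENSURE A $96n$-certificate for $H'$.
\STATE $T\gets\lceil\log_2r\rceil$. Define $a^{(1)}_{e,j}=1$.
\FOR{$t=1$ to $T$}
\STATE Use $\Aggregate$ to find $\widehat Z^{(t)}_e\in[Z^{(t)}_e,2Z^{(t)}_e]$ for all $e\in E'$, where $Z^{(t)}_e=\sum_ja^{(t)}_{e,j}$.
\STATE Let $G^{(t)}$ be the edge view with weights $c^{(t)}_{e,j}=\frac{w'_e}2\bigl(a^{(t)}_{e,j}/\widehat Z^{(t)}_e+1/r\bigr)$ for $e\in E'$, and $0$ otherwise.
\STATE $\widetilde G^{(t)}\gets$ the sparsifier returned by $\Halve(G^{(t)},\mathsf{Id})$.
\STATE Build the resistance table $\tR^{(t)}$ of $\widetilde G^{(t)}$. Define $a^{(t+1)}_{e,j}=a^{(t)}_{e,j}\tR^{(t)}_{e,j}$.
\ENDFOR
\RETURN $\frac2{3T}\sum_{t=1}^T\widetilde G^{(t)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum Leverage Score Overestimates]\label{thm:over}
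Each of the following holds with probability $1-\tO(\delta)$.
\begin{enumerate}
\item[(a)] If $H'$ is a listed hyperedge view with at most $K$ hyperedges, where $K\ge n$, then $\Balance(H')$ returns a $96n$-certificate for $H'$ in time $\tO(\sqrt{mrK})$.
\item[(b)] $\Halve(H,\Balance)$ returns an $O(n\log r)$-certificate for $H$ in time $\tO(\sqrt{mnr})$.
\end{enumerate}
Both certificates are explicit graphs with $\tO(n)$ edges.
\end{theorem}

The proof is in Appendix~\ref{app:over}.

\section{Quantum Hypergraph Sparsification}

Sampling with the certificate of Theorem~\ref{thm:over}(b) gives a sparsifier that is too large by a factor $O(\log r)$. That sparsifier is listed, so part (a) applies to it, and a second round of sampling removes the factor.

\begin{algorithm}[ht]
\caption{$\mathsf{Sparsify}(H,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Query access to $H$ and an accuracy $\eps\in(0,1)$.
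\ENSURE An $\eps$-spectral sparsifier of $H$ of size $O(n\log n\log r/\eps^2)$.
\STATE If $m\le n/\eps^2$, read all weights and return $H$.
\STATE $G\gets$ the certificate returned by $\Halve(H,\Balance)$.
\STATE $H'\gets\Sample(H,G,\eps/3,1/n)$.
\STATE $G'\gets\Balance(H')$.
\RETURN $\Sample(H',G',\eps/3,1/n)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum Hypergraph Sparsification]\label{thm:main}
Let $H$ be a weighted hypergraph with $n$ vertices, $m$ hyperedges and rank at most $r$, and let $\eps\in(0,1)$. With high probability, Algorithm~\ref{alg:main} returns an $\eps$-spectral sparsifier of $H$ with $O(n\log n\log r/\eps^2)$ hyperedges. It can be implemented with any one of the following costs.
\begin{enumerate}
\item[(a)] Time $\tO(\sqrt{mnr}/\eps)$, using either $\cO^{\rm vtx}_H$ or $\cO^{\rm ent}_H$.
\item[(b)] For any $s\in[r]$, time $\tO(\sqrt{mnrs}/\eps)$ and $\tO(\sqrt{mnr/s}/\eps)$ oracle calls, using $\cO^{\rm vtx}_H$.
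\item[(c)] Time $\tO(\sqrt{pn}/\eps)$, where $p=\sum_e|e|$, if the vertex lists are stored consecutively in QRAM together with their starting addresses.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
Copying out the vertex lists of the selected hyperedges takes a further $\tO(nr/\eps^2)$ time. This is within the bound (a) when $m\ge nr/\eps^2$. So the failure of the $\Omega(r\sqrt{mn}/\eps)$ conjecture does not depend on the output format.
\end{remark}

\begin{remark}\label{rem:size}
The scores used in the last line are $O(n)$-bounded overestimates for $H'$ in the sense of \citet{JLS23}. Indeed, $L_{G'}$ is dominated by the Laplacian of $\frac1T\sum_tG^{(t)}$, in which each star has total weight at most that of its hyperedge. $\Aggregate$ can compute all these scores within the same time bound. Any sharper analysis of sampling by such overestimates, including the one announced by \citet{LZ26}, therefore applies to our algorithm as it does to the earlier ones.
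\end{remark}

\section{Quantum Lower Bound}

A lower bound must restrict the size of the output, since $H$ is a sparsifier of itself. It is enough to ask that nine tenths of the hyperedges be removed.

\begin{theorem}[Quantum Query Lower Bound]\label{thm:lower}
For every integer $k\ge2$ there are $\eps_k,c_k>0$ with the following property. Let
\[
k+1\le r\le n/2,\qquad \sqrt{r/n^{k-1}}\le\eps\le\eps_k,\qquad m\ge n/\eps^2 .
\]
Suppose a quantum algorithm, on every unweighted $r$-uniform hypergraph with $n$ vertices and $m$ hyperedges, outputs with probability at least $2/3$ an $\eps$-cut sparsifier of size at most $m/10$. If it uses $\cO^{\rm ent}_H$, it makes at least $c_k\sqrt{mnr}/\eps$ queries. If it uses $\cO^{\rm vtx}_H$, it makes at least $c_k\sqrt{mn}/\eps$ queries.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard instances have sorted vertex lists. They may contain repeated hyperedges, but repetitions can be avoided when $r\ge2k$ and $m\le\lfloor n/(2r)\rfloor^{r/2}$. A large constant $k$ covers any inverse polynomial accuracy, provided that $r>k$.

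\begin{remark}\label{rem:gap}
Suppose an algorithm uses $\cO^{\rm vtx}_H$ only by calling it, copying some output registers, and undoing the call, as ours does. Each copied register can be simulated by one entry query, so the algorithm needs time $\Omega(\sqrt{mnr}/\eps)$ in the range of the theorem. We do not prove this time bound for unrestricted use of $\cO^{\rm vtx}_H$.
\end{remark}

\section{Applications}

A spectral sparsifier is a cut sparsifier, so Theorem~\ref{thm:main} speeds up the sparsification stage of each application in \citet{LGJY25}.

\begin{corollary}[Cut Sparsification]\label{cor:cut}
With high probability, an $\eps$-cut sparsifier of size $O(n\log n\log r/\eps^2)$ can be found in quantum time $\tO(\sqrt{mnr}/\eps)$.
\end{corollary}

\paragraph{Mincut}
A minimum cut of a hypergraph with $M$ hyperedges can be computed in time $\tO(Mnr)$ \citep{KW96}. We run this algorithm on an $(\eps/3)$-cut sparsifier.

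\begin{corollary}[Mincut]
With high probability, a $(1+\eps)$-approximate mincut of $H$ can be found in quantum time $\tO(\sqrt{mnr}/\eps+n^2r/\eps^2)$.
\end{corollary}

\paragraph{$s$-$t$ mincut}
This problem reduces to maximum flow in a digraph with $O(Mr)$ arcs \citep{Law73}, which takes almost linear time for integer capacities \citep{CKLPPS22}. Sampling never decreases the weight of a kept hyperedge. So if $H$ has integer weights, rounding the weights of an $(\eps/10)$-cut sparsifier up to multiples of $\eps/10$ changes each cut by a factor of at most $1+\eps/10$.

\begin{corollary}[$s$-$t$ Mincut]
If the weights are integers bounded by $\operatorname{poly}(m)$, then with high probability a $(1+\eps)$-approximate $s$-$t$ mincut can be found in quantum time $\tO\bigl(\sqrt{mnr}/\eps+(nr/\eps^2)^{1+o(1)}\bigr)$.
\end{corollary}

\section{Conclusion and Future Works}

Hypergraphs can be sparsified in quantum time $\tO(\sqrt{mnr}/\eps)$. As for graphs, this is the geometric mean of the input length $mr$ and the sparsifier size $n/\eps^2$. Some questions remain.
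\begin{itemize}
\item Does the time bound of Remark~\ref{rem:gap} hold for every use of the hyperedge oracle? By Theorem~\ref{thm:main}(b), a proof would have to count gates as well as queries.
\item In Theorem~\ref{thm:main}(b), the product of the time and the number of queries is $\tO(mnr/\eps^2)$. Is this tradeoff necessary?
\item Is there a comparable algorithm for directed hypergraphs, where stars and the resistance metric are not available?
\end{itemize}

\appendix

\section{Useful Properties of Effective Resistance}

The first lemma collects standard facts.

\begin{lemma}\label{lem:res}
Let $G$ be a graph on $V$ with weights $c$.
\begin{enumerate}
\item[(i)] Effective resistance satisfies the triangle inequality. In particular,
\[
\max_jR_{e,j}(G)\le R_e(G)\le2\max_jR_{e,j}(G).
\]
\item[(ii)] (Foster) $\sum_fc_fR_f(G)\le n$, where the sum is over the edges of $G$.
\item[(iii)] (Dirichlet) $1/R_{uv}(G)=\min\{x^\top L_Gx:x_u-x_v=1\}$ for $u\ne v$. Hence, if $L_G\succeq\sum_t\lambda_tL_{G_t}$ with $\lambda_t\ge0$, then $1/R_{uv}(G)\ge\sum_t\lambda_t/R_{uv}(G_t)$.
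\end{enumerate}
\end{lemma}

The second lemma passes a certificate from a sparsifier to the hypergraph it approximates.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $H$ have rank at most $r$, let $\widetilde H$ be a $\frac12$-spectral sparsifier of $H$, and let $G$ be a $\nu$-certificate for $\widetilde H$. Then $\frac12G$ is a $(32\nu\ln r)$-certificate for $H$.
\end{lemma}

\begin{proof}
Since $\frac12x^\top L_Gx\le\frac12Q_{\widetilde H}(x)\le Q_H(x)$, the graph $\frac12G$ is a minorant of $H$.

Every hyperedge of $\widetilde H$ lies inside a component of $G$, because $\nu$ is finite. The indicator vector of a component thus has zero energy in $\widetilde H$, and hence in $H$. So every hyperedge of $H$ also lies inside a component of $G$.

Let $y=L_G^{+/2}g$ for a standard Gaussian vector $g$, and fix a hyperedge $e$ of $H$ or $\widetilde H$. For $u,v\in e$, the difference $y_u-y_v$ is a centered Gaussian of variance $R_{uv}(G)$. This gives $\E Q_e(y)\ge R_e(G)$. In the other direction, Jensen's inequality gives
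\[
\exp\Bigl(\frac{\E Q_e(y)}{4R_e(G)}\Bigr)\le\sum_{\{u,v\}\subseteq e}\E\exp\Bigl(\frac{(y_u-y_v)^2}{4R_e(G)}\Bigr)\le\sqrt2\binom r2\le r^2,
\]
so $\E Q_e(y)\le8R_e(G)\ln r$. Therefore
\[
\sum_ew_eR_e(G)\le\E Q_H(y)\le2\,\E Q_{\widetilde H}(y)\le16\nu\ln r .
\]
Halving $G$ doubles all resistances.
\end{proof}

\section{Proof of Theorem~\ref{thm:sampling}}\label{app:sampling}

We combine two published inequalities.

\begin{lemma}[{\citealp[Corollary 2.13]{Lee23}}]\label{lem:lee}
Let $a_1,\dots,a_s\in\R^n$ be unit vectors and let $D\ge2$. Let $\phi_1,\dots,\phi_M$ have the form $\phi_i(y)=\max_{l\in S_i}\lambda_{il}|\langle a_l,y\rangle|$, where $S_i\subseteq[s]$, $|S_i|\le D$ and $\lambda_{il}\in[0,1]$. For independent uniform signs $\xi_i$ and any subset $\mathcal T$ of the Euclidean unit ball,
\[
\E\sup_{y\in\mathcal T}\sum_i\xi_i\phi_i(y)^2\le C_0\sqrt{\log(s+n)\log D}\;\sup_{y\in\mathcal T}\Bigl(\sum_i\phi_i(y)^2\Bigr)^{1/2},
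\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{lemma}[Talagrand's Inequality; \citealp{Mas00}]\label{lem:tal}
Let $X_1,\dots,X_M$ be independent centered random functions on a countable set, with values in $[-1,1]$. Put $Y=\sup_y|\sum_iX_i(y)|$ and $\sigma^2=\sup_y\sum_i\E X_i(y)^2$. For $t>0$, we have $Y\le2\E Y+C_1(\sigma\sqrt t+t)$ with probability at least $1-e^{-t}$, where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Hyperedges with $p_e=1$ cause no error, so all sums below range over those with $p_e<1$. Each of these satisfies $\rho w_eR_e(G)\le p_e$, and in particular lies inside a component of $G$. Write $L=L_G$ and $R_{uv}=R_{uv}(G)$. For distinct $u,v$ in one component, define the unit vector $a_{uv}=L^{+/2}(\mathbf 1_u-\mathbf 1_v)/\sqrt{R_{uv}}$. Put
\[
\phi_e(y)=\max_{\{u,v\}\subseteq e}\sqrt{\rho w_eR_{uv}/p_e}\;|\langle a_{uv},y\rangle|,\qquad
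\mathcal T=\{L^{1/2}x:Q_H(x)\le1\}.
\]
The coefficients in $\phi_e$ are at most $1$, and $\phi_e(L^{1/2}x)^2=\rho w_eQ_e(x)/p_e$. The set $\mathcal T$ lies in the unit ball because $G$ is a minorant. On $\mathcal T$ we thus have $\phi_e^2\le1$ and $\sum_ep_e\phi_e^2\le\rho$.

Let $\eta_e$ indicate that $e$ is kept. By homogeneity it suffices to show that, with probability at least $1-\beta$,
\[
Y:=\sup_{y\in\mathcal T}\Bigl|\sum_e(\eta_e-p_e)\phi_e(y)^2\Bigr|\le\eps\rho .
\]
Symmetrization and the fact that $0\in\mathcal T$ give $\E Y\le4\,\E\sup_{\mathcal T}\sum_e\xi_e\eta_e\phi_e^2$. Condition on $\eta$ and apply Lemma~\ref{lem:lee} to the kept hyperedges, with $s\le n^2$ and $D=r^2$. Since $\sup_{\mathcal T}\sum_e\eta_e\phi_e^2\le\rho+Y$, Jensen's inequality yields
\[
\E Y\le\sqrt{\kappa(\rho+\E Y)}\qquad\text{with }\kappa=O(\log n\log r).
\]
Hence $\E Y\le\kappa+\sqrt{\kappa\rho}$. Now apply Lemma~\ref{lem:tal} on a countable dense subset of $\mathcal T$, with $t=\ln(1/\beta)$ and $\sigma^2\le\sup_{\mathcal T}\sum_ep_e\phi_e^4\le\rho$. With probability at least $1-\beta$,
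\[
Y\le2\kappa+2\sqrt{\kappa\rho}+C_1(\sqrt{\rho t}+t).
\]
This is at most $\eps\rho$ when $C$ is large enough.
\end{proof}

\section{Proof of Theorem~\ref{thm:over}}\label{app:over}

Recall that $r\le n\le m$ and $\delta=m^{-2}$. Lists are stored as binary tries in QRAM, so an insertion or a lookup in superposition takes time $\tO(1)$. Running times are asserted on the event that no subroutine fails.

\begin{proposition}[$\Sweep$]\label{prop:sweep}
Suppose a local predicate marks some star edges, and let $K\ge n$. Using either vertex oracle, each of the following can be done in time $\tO(\sqrt{mrK})$, with failure probability at most $\delta$.
\begin{enumerate}
\item[(a)] List the records of all marked star edges, if there are at most $K$ of them.
\item[(b)] List all hyperedges that own a marked star edge, with their weights, if there are at most $K$ such hyperedges.
\end{enumerate}
The algorithm need not know $K$.
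\end{proposition}

\begin{proof}
Process the columns $j=2,\dots,r$ in order. The index $j$ is classical, so the record of $(e,j)$ can be computed in time $\tO(1)$ with $e$ in superposition. With $\cO^{\rm ent}_H$ this is immediate. With $\cO^{\rm vtx}_H$, call the oracle on $r$ blank registers, copy registers $1$ and $j$ using $O(\log n)$ CNOT gates, and call the inverse oracle. No gate touches the other registers, and all $r$ registers are blank again and can be reused.

In column $j$, use Theorem~\ref{thm:grover} with failure probability $\delta/r$ to find every $e$ such that $|e|\ge j$ and $(e,j)$ is marked. For (b), require also that $e$ was not found in an earlier column. Read and store the records found. If column $j$ yields $K_j$ hyperedges, then $\sum_jK_j\le K$ in both cases. Up to polylogarithmic factors, the time is
\[
\sum_{j=2}^r\sqrt{m(K_j+1)}\le\sqrt{mr(K+r)}\le\sqrt{2mrK}.\qedhere
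\]
\end{proof}

\begin{proposition}[$\Aggregate$]\label{prop:agg}
Let $E'$ be a stored list of at most $K$ hyperedges, where $K\ge n$. Let $a$ be a local function that is positive on their star edges. In time $\tO(\sqrt{mrK})$ and with failure probability $\tO(\delta)$, one can compute $\max_ja_{e,j}$ for all $e\in E'$. If the values are finite, one can also compute $\widehat Z_e\in[Z_e,2Z_e]$ for all $e\in E'$, where $Z_e=\sum_ja_{e,j}$.
\end{proposition}

\begin{proof}
Each maximum is one of at most $2^b$ machine numbers. We run binary searches for all $e\in E'$ in parallel. In each of the $b$ rounds, store the current thresholds $\theta_e$ and apply Proposition~\ref{prop:sweep}(b) to the predicate ``$e\in E'$ and $a_{e,j}\ge\theta_e$''. Updating the thresholds takes time $\tO(|E'|)$, and $|E'|\le\min\{m,K\}\le\sqrt{mK}$.

For the sums, draw and store independent exponential variables $X_2,\dots,X_r$ of mean $1$. Then $\min_jX_j/a_{e,j}$ is exponential with mean $1/Z_e$. It is the reciprocal of the maximum of a local function, so we can compute it for all $e\in E'$. Let $\mu_e$ be its average over $O(\log(m/\delta))$ independent repetitions. By a Chernoff bound and a union bound, with probability at least $1-\delta$ we have $\mu_eZ_e\in[2/3,4/3]$ for all $e\in E'$. Return $\widehat Z_e=4/(3\mu_e)$.
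\end{proof}

For a view $H'$ with weights $w'$ and a graph $G$, define
\[
\Phi(H',G)=\sum_e\min\{1,w'_eR_e(G)\},
\]
where the sum is over the items of positive weight.

\begin{proposition}[$\Sample$]\label{prop:sample}
Let $G$ be an explicit minorant of a view $H'$ with $\tO(n)$ edges, and suppose $\Phi(H',G)\le\nu$, where $\nu\ge n$. Let $\rho=\rho(\eps,\beta)$. With probability $1-2\beta-\tO(\delta)$, the routine $\Sample(H',G,\eps,\beta)$ returns a listed $\eps$-spectral sparsifier of $H'$ with at most $8\rho\nu$ items, in time $\tO(\sqrt{mr\rho\nu})$.
\end{proposition}

\begin{proof}
Build the resistance table $\tR$ of $G$ in time $\tO(n)$. Suppose first that $H'$ is a hyperedge view. For $w'_e>0$, put
\[
p_e=\min\Bigl\{1,\;2\rho w'_e\max_j\tR_{e,j}\Bigr\}.
\]
By Lemma~\ref{lem:res}(i), $R_e(G)\le2\max_j\tR_{e,j}\le4R_e(G)$. So these probabilities satisfy the hypothesis of Theorem~\ref{thm:sampling}, and $\sum_ep_e\le4\rho\nu$.

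Let the random string assign independent uniform numbers $U_e\in[0,1)$ to the hyperedges, and keep $e$ if $U_e<p_e$. Except with probability $\beta$, the kept hyperedges with weights $w'_e/p_e$ form an $\eps$-spectral sparsifier. By a Chernoff bound, more than $8\rho\nu$ are kept with probability at most $e^{-\rho\nu}\le\beta$.

A hyperedge is kept exactly when it owns a star edge satisfying the local predicate
\[
w'_e>0\quad\text{and}\quad U_e<2\rho w'_e\tR_{e,j}.
\]
Proposition~\ref{prop:sweep}(b) therefore lists the kept hyperedges. Proposition~\ref{prop:agg} then computes $\max_j\tR_{e,j}$, and hence the new weight, for each of them.

If $H'$ is an edge view with weights $c$, keep each star edge of positive weight with probability $\min\{1,\rho c_{e,j}\tR_{e,j}\}$, using independent numbers $U_{e,j}$. The same estimates hold. Proposition~\ref{prop:sweep}(a) lists the records of the kept edges, and these determine the new weights.
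\end{proof}

\begin{proposition}[$\Halve$]\label{prop:halve}
Let $H'$ be a view. Suppose that on listed views of the same kind with $\tO(n)$ items, $\Base$ returns an explicit $96n$-certificate with $\tO(n)$ edges, in time $\tO(\sqrt{mnr})$ and with failure probability $\tO(\delta)$. Then, in time $\tO(\sqrt{mnr})$ and with failure probability $\tO(\delta)$, Algorithm~\ref{alg:halve} returns a listed $\frac12$-spectral sparsifier of $H'$ with $\tO(n)$ items and an explicit $O(n\log r)$-certificate for $H'$ with $\tO(n)$ edges.
\end{proposition}

\begin{proof}
A successful call of $\Compress$ on $G$ returns a graph whose Laplacian lies between $\frac16L_G$ and $L_G$. It therefore turns a $\nu$-certificate into a $6\nu$-certificate. Its output belongs to the fixed family $\mathcal F$ of graphs on $V$ that have at most $N=O(n\log(n/\delta))$ edges and whose weights are powers of two fitting in a word. This family contains the empty graph, and
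\[
\ln|\mathcal F|=O(N(b+\log n))=\tO(n).
\]

Fix $i<J$ and $G\in\mathcal F$, and condition on $H_i$. Then $\Phi(H_{i+1},G)$ is a sum of independent variables in $[0,1]$, and its mean is $\Phi(H_i,G)/2$. By a Chernoff bound, it is smaller than $\Phi(H_i,G)/4$ with probability at most $\exp(-\Phi(H_i,G)/16)$. A union bound shows that, with probability at least $1-J\delta$,
\begin{equation}\label{eq:occam}
\Phi(H_i,G)\le\max\bigl\{4\Phi(H_{i+1},G),\;16\ln(|\mathcal F|/\delta)\bigr\}
\qquad\text{for all }i<J\text{ and all }G\in\mathcal F.
\end{equation}
There are at most $mr$ items, so $H_J$ is empty with probability at least $1-\delta$. Assume that both events occur.

Put $\nu_1=6\cdot32\cdot96\,n\ln r$ and $\nu_2=\max\{4\nu_1,16\ln(|\mathcal F|/\delta)\}=\tO(n)$. We show by downward induction that $G_i$ belongs to $\mathcal F$ and is a $\nu_1$-certificate for $H_i$. This is clear for $i=J$. Suppose it holds for $i+1$. Since $Q_{H_{i+1}}\le Q_{H_i}$, the graph $G_{i+1}$ is a minorant of $H_i$. It depends on the halving bits, but \eqref{eq:occam} holds for all of $\mathcal F$ at once, so $\Phi(H_i,G_{i+1})\le\nu_2$.

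The call to $\Sample$ uses fresh randomness. By Proposition~\ref{prop:sample}, it returns a $\frac12$-spectral sparsifier $\widetilde H_i$ of $H_i$ with at most $8\rho(\frac12,\delta)\nu_2=\tO(n)$ items, in time $\tO(\sqrt{mnr})$. Then $\Base$ returns a $96n$-certificate for $\widetilde H_i$. Lemma~\ref{lem:transfer} and the guarantee of $\Compress$ complete the induction.

Neither $\nu_1$ nor $\nu_2$ depends on $i$. Summing the times and the failure probabilities over the $J=O(\log m)$ rounds proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
By Lemma~\ref{lem:res}(ii), the map $\mathsf{Id}$ meets the hypothesis of Proposition~\ref{prop:halve} for edge views. We use this to prove (a), and then deduce (b).

\emph{Running time of $\Balance$.} The function $a^{(t)}$ is a product of fewer than $T$ table values, so it is local. Once the numbers $\widehat Z^{(t)}_e$ are stored, $c^{(t)}$ is local too. Each round therefore takes time $\tO(\sqrt{mrK})$, by Propositions~\ref{prop:agg} and~\ref{prop:halve}. It yields a graph $\widetilde G^{(t)}$ with $\tO(n)$ edges such that
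\begin{equation}\label{eq:half}
\tfrac12L_{G^{(t)}}\preceq L_{\widetilde G^{(t)}}\preceq\tfrac32L_{G^{(t)}}.
\end{equation}
Every star edge owned by a member of $E'$ has positive weight in $G^{(t)}$. So $\tR^{(t)}$ and $a^{(t+1)}$ are positive and finite on these edges, as the next round requires. The total failure probability is $\tO(\delta)$.

\emph{The output is a minorant.} Let $G$ be the output. Since $\widehat Z^{(t)}_e\ge Z^{(t)}_e$, we have $\sum_jc^{(t)}_{e,j}\le w'_e$. Thus each $G^{(t)}$ is a minorant of $H'$. By \eqref{eq:half}, $L_G\preceq\frac1T\sum_tL_{G^{(t)}}$, so $G$ is a minorant as well.

\emph{The sum of the scores.} Since $\widehat Z^{(t)}_e\le2Z^{(t)}_e$, we have $w'_ea^{(t)}_{e,j}/Z^{(t)}_e\le4c^{(t)}_{e,j}$. By \eqref{eq:half} and Theorem~\ref{thm:SS}(a), we have $\tR^{(t)}_{e,j}\le4R_{e,j}(G^{(t)})$. Lemma~\ref{lem:res}(ii) now gives
\[
\sum_{e\in E'}w'_e\frac{Z^{(t+1)}_e}{Z^{(t)}_e}
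=\sum_{e\in E'}\sum_j\frac{w'_ea^{(t)}_{e,j}}{Z^{(t)}_e}\tR^{(t)}_{e,j}
\le16\sum_{e\in E'}\sum_jc^{(t)}_{e,j}R_{e,j}(G^{(t)})\le16n .
\]
Average over $t$ and apply the AM--GM inequality for each $e$. The ratios telescope, and $Z^{(1)}_e\le r\le2^T$, so
\begin{equation}\label{eq:tele}
\sum_{e\in E'}w'_e\bigl(Z^{(T+1)}_e\bigr)^{1/T}\le32n .
\end{equation}
For each star edge of $e\in E'$, Lemma~\ref{lem:res}(iii) and the AM--GM inequality give
\[
\frac1{R_{e,j}(G)}\ge\frac2{3T}\sum_{t=1}^T\frac1{\tR^{(t)}_{e,j}}
\ge\frac23\bigl(a^{(T+1)}_{e,j}\bigr)^{-1/T}\ge\frac23\bigl(Z^{(T+1)}_e\bigr)^{-1/T}.
\]
By Lemma~\ref{lem:res}(i), $R_e(G)\le3(Z^{(T+1)}_e)^{1/T}$. Together with \eqref{eq:tele}, this shows $\sum_{e\in E'}w'_eR_e(G)\le96n$ and proves (a).

Part (a) with $K=\tO(n)$ says that $\Balance$ meets the hypothesis of Proposition~\ref{prop:halve} for hyperedge views. Since $H$ is such a view, (b) follows.
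\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
If $m\le n/\eps^2$, the algorithm reads $m\le\sqrt{mn}/\eps$ weights and all claims hold. Assume $m>n/\eps^2$.

\emph{Correctness and size.} By Theorem~\ref{thm:over}(b), $\Phi(H,G)=O(n\log r)$. By Proposition~\ref{prop:sample}, $H'$ is a listed $(\eps/3)$-spectral sparsifier of $H$ with $\tO(n/\eps^2)$ hyperedges. By Theorem~\ref{thm:over}(a), $G'$ is a $96n$-certificate for $H'$. The last line therefore returns an $(\eps/3)$-spectral sparsifier of $H'$ of size at most
\[
8\cdot96n\cdot\rho(\eps/3,1/n)=O(n\log n\log r/\eps^2).
\]
Since $(1+\eps/3)^2\le1+\eps$ and $(1-\eps/3)^2\ge1-\eps$, this is an $\eps$-spectral sparsifier of $H$. The failure probability is at most $4/n+\tO(m^{-2})=O(1/n)$.

\emph{Cost.} The subroutines are nested to constant depth, and each calls the others $\tO(1)$ times. The whole algorithm thus consists of $\tO(1)$ sweeps with $K=\tO(n/\eps^2)$, and of $\tO(n/\eps^2)\le\tO(\sqrt{mn}/\eps)$ classical operations that do not access the input. It remains to bound the cost of one sweep in each of the three settings.

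For (a), this is Proposition~\ref{prop:sweep}.

For (b), split the columns into $O(r/s)$ blocks of at most $s$ columns, and process one block at a time. Testing whether $e$ owns a marked star edge in the current block takes $O(1)$ oracle calls and $\tO(s)$ other operations. Reading that block of a hyperedge once it is found costs the same. The calculation in Proposition~\ref{prop:sweep}, with blocks in place of columns, bounds the number of tests by $\tO(\sqrt{mKr/s})$. The time is therefore $\tO(\sqrt{mKrs})$.

For (c), binary search among the starting addresses maps an index in $[p]$ to its record in time $\tO(1)$. The marked star edges can be listed in time $\tO(\sqrt{pK})$ by Theorem~\ref{thm:grover}. To list their owners instead, search repeatedly for one marked star edge whose owner has not yet been found. While $k$ owners remain there are at least $k$ solutions, so the search takes time $\tO(\sqrt{p/k})$ \citep{BBHT98}. A final unsuccessful search takes time $\tO(\sqrt p)$. The total is again $\tO(\sqrt{pK})$.

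In each case we stop the algorithm if it exceeds the stated cost, which happens only after a failure. Finally, we remove the random string by Theorem~\ref{thm:string}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Parameters.}
Let $\eps_k=\min\{6^{-k}/64,\,(16k)^{-(k-1)/2}\}$, and put
\[
q=\max\Bigl\{1,\Bigl\lfloor\frac r{2k}\Bigr\rfloor\Bigr\},\quad
h=\Bigl\lfloor\frac n{2r}\Bigr\rfloor,\quad a=qh,\quad
D=\Bigl\lfloor\frac{\eps_k^2}{\eps^2}\Bigr\rfloor,\quad K=aD,\quad B=\Bigl\lfloor\frac mK\Bigr\rfloor .
\]
Then $kq\le r-1$, $q\ge r/(4k)$ and $n/(16k)\le a\le n$. Also $D\ge1$, $K=\Omega_k(n/\eps^2)$ and $K\le m$, so $B\ge m/(2K)$. The lower bound on $\eps$ gives
\begin{equation}\label{eq:orbits}
qD\le r\eps_k^2/\eps^2\le\eps_k^2n^{k-1}\le a^{k-1}.
\end{equation}

\paragraph{The hard instances.}
Take $r$ consecutive intervals of $2h$ vertices each, and leave the remaining vertices isolated. In each interval, call $h$ vertices \emph{plain} and $h$ vertices \emph{special}. Every hyperedge will take its $j$th vertex from the $j$th interval, so all lists have length $r$ and are sorted.

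Identify the first $kq$ positions with $[k]\times\mathbb Z_q$. Let $A_i$ be the set of special vertices at the positions $\{i\}\times\mathbb Z_q$, and identify it with $\mathbb Z_q\times[h]$. The group $\mathbb Z_q$ acts on $A_1\times\dots\times A_k$ by shifting all $k$ first coordinates simultaneously. Each orbit consists of $q$ tuples, which occupy pairwise disjoint sets of positions. For each $\alpha\in[h]$, there are $a^{k-1}$ orbits whose vertices in $A_1$ form $\mathbb Z_q\times\{\alpha\}$. Select $qD$ of them, which is possible by \eqref{eq:orbits}. In total we select $hqD=K$ distinct orbits.

Fix a background hypergraph with $m$ unit-weight hyperedges on plain vertices. Form $K$ disjoint batches of $B$ hyperedges, and assign one selected orbit to each batch. The input $H_\omega$ is determined by independent choices $\omega_1,\dots,\omega_K$.
\begin{itemize}
\item With probability $1/2$, we have $\omega_g=\bot$ and batch $g$ is unchanged.
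\item Otherwise $\omega_g=(e,\tau)$, where $e$ is uniform in batch $g$ and $\tau$ is uniform in its orbit. We overwrite the $k$ corresponding positions of $e$ with the vertices of $\tau$, and call $e$ and $\tau$ \emph{planted}.
\end{itemize}
Different pairs $(e,\tau)$ change disjoint sets of entries. The last $r-kq\ge1$ positions of every hyperedge remain plain. If $r\ge2k$ and $m\le h^{r/2}$, we can choose the background hyperedges to be distinct on these positions, and then $H_\omega$ has no repeated hyperedge.

\begin{lemma}\label{lem:core}
There is a function $X(\omega)$ with $\E X\le K/8$ such that every $\eps$-cut sparsifier of $H_\omega$ omits at most $X(\omega)$ planted hyperedges.
\end{lemma}

\begin{proof}
Fix $\omega$ and a sparsifier with weights $\widetilde w$. The planted tuples are distinct. Put $y_\tau=\widetilde w_e-1$ if $\tau$ is planted in $e$, and $y_\tau=0$ for all other tuples.

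Let $A=\bigcup_iA_i$. Every hyperedge contains a plain vertex, so a set $S\subseteq A$ cuts exactly the planted hyperedges whose tuples meet $S$. Hence $|\sum_{\tau\text{ meets }S}y_\tau|\le\eps K$. For any sets $T_i\subseteq A_i$, subtracting the sums for $S=A$ and $S=A\setminus\bigcup_iT_i$ gives
\[
\Bigl|\sum_{\tau\in T_1\times\dots\times T_k}y_\tau\Bigr|\le2\eps K .
\]
A sign vector $\xi\in\{\pm1\}^A$ splits the tuples into $2^k$ product sets, on each of which $\xi_{\tau_1}\cdots\xi_{\tau_k}$ is constant. So $|\sum_\tau y_\tau\xi_{\tau_1}\cdots\xi_{\tau_k}|\le2^{k+1}\eps K$. Choosing the signs on $A_1$ optimally, we obtain
\begin{equation}\label{eq:mixed}
\sum_{u\in A_1}|Y_u|\le2^{k+1}\eps K,\qquad\text{where }Y_u=\sum_{\tau:\tau_1=u}y_\tau\xi_{\tau_2}\cdots\xi_{\tau_k}.
\end{equation}

Now let the remaining signs be uniform and independent. Let $o_u$ be the number of omitted planted hyperedges that contain $u$. Each of them has $y_\tau=-1$, so $\E Y_u^2=\sum_{\tau_1=u}y_\tau^2\ge o_u$. The polynomial $Y_u$ is multilinear of degree at most $k-1$, so Bonami's lemma \citep[Chapter 9]{OD14} gives $\E Y_u^4\le9^{k-1}(\E Y_u^2)^2$. H\"older's inequality gives $\E Y_u^2\le(\E|Y_u|)^{2/3}(\E Y_u^4)^{1/3}$. Together these imply $\E|Y_u|\ge3^{1-k}\sqrt{o_u}$. Taking expectations in \eqref{eq:mixed}, we get
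\[
\sum_{u\in A_1}\sqrt{o_u}\le6^k\eps K .
\]

Let $d_u\ge o_u$ be the number of planted hyperedges that contain $u$. By considering whether or not $o_u\le16D$, we see that $o_u\le4\sqrt{Do_u}+d_u^2/(16D)$. Since $\eps\sqrt D\le\eps_k\le6^{-k}/64$, it follows that
\[
\sum_{u\in A_1}o_u\le\frac K{16}+\frac1{16D}\sum_{u\in A_1}d_u^2=:X(\omega).
\]
For random $\omega$, each $d_u$ is binomial with parameters $qD$ and $1/(2q)$. So $\E d_u^2\le D/2+D^2/4\le D^2$, and $\E X\le K/16+aD/16=K/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The size and weight oracles do not depend on $\omega$. We may assume that the algorithm makes exactly $T$ vertex queries, measures only at the end, and never outputs more than $m/10$ hyperedges. Let $\psi_t(\omega)$ be its state after $t$ queries and the input-independent operations that follow them.

Draw $\omega$ as above. For a batch $g$, draw independently a uniform pair $\sigma=(e,\tau)$ among the $Bq$ possible ones. Let $\psi^1_{t,g}$ and $\psi^0_{t,g}$ be the states obtained when $\omega_g$ is replaced by $\sigma$ and by $\bot$, respectively. The state $\psi^0_{t,g}$ does not depend on $\sigma$. Define
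\[
\Delta_t=\sum_{g=1}^K\E\,\bigl\|\psi^1_{t,g}-\psi^0_{t,g}\bigr\|^2,
\]
so that $\Delta_0=0$.

\emph{The final value.} The expected number of planted hyperedges is $K/2$. The algorithm succeeds with probability at least $2/3$ on every input. By Lemma~\ref{lem:core}, the expected number of planted hyperedges in its output is therefore at least $\frac23(K/2-K/8)=K/4$. Let $\Pi_\sigma$ project onto the outputs that contain the hyperedge $e$ of $\sigma$. Since $\Pr[\omega_g\ne\bot]=1/2$,
\[
\sum_g\E\|\Pi_\sigma\psi^1_{T,g}\|^2\ge K/2 .
\]
Let $M_g$ be the number of output hyperedges in batch $g$ on input $H_\omega$. Averaging over $\sigma$ first gives
\[
\sum_g\E\|\Pi_\sigma\psi^0_{T,g}\|^2=\frac1B\sum_g\E[M_g\mid\omega_g=\bot]\le\frac2B\,\E\sum_gM_g\le\frac m{5B}\le\frac{2K}5 .
\]
By the triangle inequality, $\sqrt{\Delta_T}\ge\sqrt{K/2}-\sqrt{2K/5}$. Hence $\Delta_T\ge K/200$.

\emph{The effect of one query.} Let $P_\sigma$ project onto the query addresses whose answers are changed by planting $\sigma$, and let $P_g$ project onto all addresses in batch $g$. Then $\E_\sigma P_\sigma\preceq P_g/\lambda$, where $\lambda=Bq$ for entry queries and $\lambda=B$ for hyperedge queries. The two oracles being compared commute with $P_\sigma$ and agree on its kernel. One query thus changes the inner product of the two states by at most $2\|P_\sigma\psi^1_{t,g}\|\,\|P_\sigma\psi^0_{t,g}\|$. By Cauchy--Schwarz,
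\[
\Delta_{t+1}-\Delta_t\le4\Bigl(\sum_g\E\|P_\sigma\psi^1_{t,g}\|^2\Bigr)^{1/2}\Bigl(\sum_g\E\|P_\sigma\psi^0_{t,g}\|^2\Bigr)^{1/2}.
\]
The projectors $P_g$ are mutually orthogonal, and both conditioning events below have probability $1/2$. Therefore
\begin{align*}
\sum_g\E\|P_\sigma\psi^1_{t,g}\|^2&\le\sum_g\E\bigl[\|P_g\psi_t(\omega)\|^2\bigm|\omega_g\ne\bot\bigr]\le2,\\
\sum_g\E\|P_\sigma\psi^0_{t,g}\|^2&\le\frac1\lambda\sum_g\E\bigl[\|P_g\psi_t(\omega)\|^2\bigm|\omega_g=\bot\bigr]\le\frac2\lambda .
\end{align*}
It follows that $\Delta_{t+1}-\Delta_t\le8/\sqrt\lambda$, and so $T\ge K\sqrt\lambda/1600$.

For entry queries, $K\sqrt{Bq}\ge\sqrt{Kmq/2}=\Omega_k(\sqrt{mnr}/\eps)$. For hyperedge queries, $K\sqrt B\ge\sqrt{Km/2}=\Omega_k(\sqrt{mn}/\eps)$.
\end{proof}

\end{document}
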